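\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,bm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ddt}{\tfrac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\br}{\bar{\bm r}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newcommand{\pb}{\noindent\textbf{Proof.} }
\newcommand{\pe}{\hfill\rule{4pt}{8pt}}

\begin{document}

\title{A Barrier Proof of Constrained Optimal Coordination for Uncertain Nonlinear Multi-agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\noindent\bf Abstract}: Tang and Wang showed that a distributed controller with an internal model and an adaptive neural network steers heterogeneous nonlinear agents to a neighborhood of a constrained minimizer. We give a short, self-contained proof of their theorem. The graph is undirected and connected, the gain function is matched to the growth of the nonlinearities, and each cost is strongly convex with a Lipschitz gradient on a neighborhood of its constraint set, in which the reference generator is started. The proof shows that one scalar function never reaches a slowly decreasing barrier. It needs no change of supply functions, approximation theorem or input-to-state stability theorem, and it gives an explicit gain condition. Convergence of the generator, which the original proof quotes, is also proved, without a constraint qualification.

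\section{Introduction}

In optimal coordination, a group of physical agents must bring their outputs to the minimizer of a sum of private costs. A common design has two layers. A distributed optimization algorithm generates a reference for each agent, and a local controller tracks it. This design has been applied to several classes of uncertain nonlinear agents \cite{tangwang,zhang}.

Tang and Wang \cite{source} treated high-order agents with local set constraints, unknown nonlinearities and modeled disturbances. Their Theorem~1 states that the agent states are bounded and the coordination errors are uniformly ultimately bounded. Their proof, the only one known to us, builds a Lyapunov function for the plant and its local controller in stages. It splits the nonlinearities by a factorization lemma \cite{huang}, changes supply functions twice \cite{sontag}, introduces ideal network weights by universal approximation, and ends with an input-to-state stability theorem. Convergence of the generator is quoted from Liu and Wang \cite{liu}, who introduced it for bound constraints. Convergence proofs for such flows usually measure the distance to a primal-dual solution, whose existence is secured by a constraint qualification \cite{zeng}. No such qualification is assumed in \cite{source}.

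This paper makes two contributions, both under the assumptions recalled in Section~\ref{sec:formulation}. First, we replace the Lyapunov construction by one observation. The adaptive gain is bounded below in advance, so its \emph{shortfall} from a fixed level is bounded in advance too. The sum of the squared shortfall and the squared filtered tracking error can therefore be large only when that error is large. When this sum first reaches a barrier, stable linear filters still hold the other signals down, and a gain function matched to the nonlinearity pushes the sum back. Second, we prove convergence of the generator without Lagrange multipliers, for any start in the region where the costs are assumed regular. The first argument replaces the proof in \cite{source}, and the second replaces the result quoted there.

Several ingredients are borrowed. The controller and the coordinates $\zeta_i,\xi_i$ below come from \cite{source}. Cancelling a gain error against its update law is classical \cite{willems}, as is leakage \cite{ioannou}, and one-sided gain errors occur in the work of Karafyllis and Krstic \cite{dads}. Treating internal dynamics as a bounded-input bounded-output operator follows Ilchmann, Ryan and Sangwin \cite{irs}. First-contact arguments are familiar from Razumikhin's method and from funnel control \cite{funnel}, although our barrier appears only in the analysis. The energy used for the generator modifies Fukushima's gap function \cite{fukushima}, and we differentiate it in the manner of $\delta$-passivity \cite{fox}.

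Section~\ref{sec:formulation} states the problem and Section~\ref{sec:main} proves the theorem. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes.

{\sl Notation}: $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, except that network weights carry the Frobenius norm. The inner product is $\ip{\cdot}{\cdot}$, $\mbox{col}(\cdot)$ stacks vectors, $a_+=\max\{a,0\}$, and $P_\Omega$ is the projection onto a closed convex set $\Omega$.

\section{Problem Formulation}\label{sec:formulation}

With the input matrices normalized as in \cite{source}, the agents are
\begin{align}\label{agent}
x_i^{(n_i)}=g_i([x]_i,\mu)+u_i+d_i,\qquad d_i=D_i(\mu)\omega_i,\qquad \dot\omega_i=S_i\omega_i,\qquad i=1,\dots,N.
\end{align}
Here $x_i,u_i\in\R^q$, $n_i\ge2$ and $[x]_i=\mbox{col}(x_i,\dots,x_i^{(n_i-1)})$. The function $g_i$ is smooth, and $\mu$ is an unknown constant vector. The disturbance $d_i$ may be unbounded.

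Agent $i$ knows a differentiable cost $f_i\colon\R^q\to\R$ and a set $\Omega_i\subset\R^q$. It communicates over a graph $\mathcal G$ with weights $a_{ij}$. The assumptions are those of \cite{source}.

\begin{ass}\label{ass:cost}
The sets $\Omega_i$ are closed and convex and have a common point. On an open convex set $O_i\supset\Omega_i$, the function $f_i$ is $\underline l_i$-strongly convex and $\nabla f_i$ is Lipschitz.
\end{ass}

\begin{ass}\label{ass:graph}
The graph $\mathcal G$ is undirected and connected.
\end{ass}

The goal is to bring every $x_i$ near the unique minimizer $y^*$ of $\sum_if_i$ over $\bigcap_i\Omega_i$.

The controller will evaluate $\nabla f_i$ at a reference $r_i$, so we call an initial state \emph{admissible} if $r_i(0)\in O_i$ for all $i$. This is no restriction when $O_i=\R^q$. It is left implicit in \cite{source}, and Example~3 shows that it cannot be dropped. All other initial values, including $\omega_i(0)$, are arbitrary.

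\section{Main Result}\label{sec:main}

We recall the controller, write the closed loop as three stable filters and one high-gain equation, and then prove the theorem.

\subsection{Problem conversion}

The references are generated by
\begin{align}\label{gen}
\dot r_i=-2r_i+2P_{\Omega_i}\Big(r_i-\nabla f_i(r_i)-\sum\nolimits_ja_{ij}(r_i-r_j+v_i-v_j)\Big),\qquad \dot v_i=r_i.
\end{align}
This system does not depend on the plants. The following lemma is proved in Section~\ref{sec:gen}.

\begin{lem}\label{lem:gen}
Under Assumptions \ref{ass:cost}--\ref{ass:graph}, the solution of \eqref{gen} from an admissible initial state exists for all $t\ge0$. The signals $r_i,\dot r_i$ are bounded, $r_i\to y^*$ and $\dot r_i\to0$. The bounds and the convergence are uniform on bounded sets of admissible initial states.
\end{lem}

Choose a Hurwitz polynomial $p_i(s)=s^{n_i-1}+\sum_{j=1}^{n_i-1}k_{ij}s^{j-1}$, so that all $k_{ij}>0$. The filtered tracking error is
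\[
\zeta_i=p_i(\ddt)x_i-k_{i1}r_i .
\]
Let $\tau_i$ stack $d_i$ and its derivatives of order less than the degree of the minimal polynomial of $S_i$. Then $\dot\tau_i=\Phi_i\tau_i$ and $d_i=\Psi_i\tau_i$ for an observable pair $(\Psi_i,\Phi_i)$ in companion form. Choose $G_i$ such that $F_i=\Phi_i+G_i\Psi_i$ is Hurwitz. The controller of \cite{source} consists of \eqref{gen} and
\begin{align}\label{ctr}
\begin{aligned}
u_i&=-W_i^\top\bm\sigma_i(r_i)-\theta_i\rho_i(\zeta_i)\zeta_i-\Psi_i\eta_i, &\qquad \dot\eta_i&=F_i\eta_i+G_iu_i,\\
\dot W_i&=-\ell(W_i-W_i^0)+\bm\sigma_i(r_i)\zeta_i^\top, & \dot\theta_i&=-\ell(\theta_i-\theta_i^0)+\rho_i(\zeta_i)\|\zeta_i\|^2 .
\end{aligned}
\end{align}
The constants $\ell>0$, $W_i^0$ and $\theta_i^0$ are arbitrary. The vector $\bm\sigma_i$ consists of Gaussian basis functions, and we use only that it is smooth and bounded. The gain function $\rho_i$ is specified below.

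Fix an agent and drop its index. Put $z=\mbox{col}(x,\dots,x^{(n-2)})$ and $\xi=\eta-\tau-G\zeta$. We have $\dot\zeta=\Delta+u+d$ with
\[
\Delta=g([x],\mu)+\sum\nolimits_{j=1}^{n-1}k_jx^{(j)}-k_1\dot r .
\]
Since $\dot\tau=F\tau-Gd$, the closed loop satisfies
\begin{gather}
\dot z=Az+B(\zeta+k_1r),\qquad \dot\xi=F\xi+FG\zeta-G\Delta,\qquad \dot W=-\ell W+\ell W^0+\bm\sigma(r)\zeta^\top,\label{filters}\\
\dot\zeta=h-\theta\rho(\zeta)\zeta,\qquad h=\Delta-\Psi(\xi+G\zeta)-W^\top\bm\sigma(r).\label{zeta}
\end{gather}
Here $A$ is the Hurwitz block companion matrix of $p$, and $B=\mbox{col}(0,\dots,0,I_q)$.

\subsection{Solvability analysis}\label{sec:solv}

We need one fact about stable filters. For a Hurwitz matrix $H$, fix $\lambda_H>0$ so small that
\[
c_H=\sup_{t\ge0}\ee^{\lambda_Ht}\|\ee^{Ht}\|+\int_0^\infty \ee^{\lambda_Ht}\|\ee^{Ht}\|\,\mathrm dt<\infty .
\]
Suppose that $b>0$ satisfies $\dot b\ge-\lambda_Hb$, so that $b(t')\le \ee^{\lambda_H(t-t')}b(t)$ for $t'\le t$. Variation of constants gives
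\begin{align}\label{filter}
\|w(0)\|\le Cb(0)\ \text{ and }\ \|\dot w-Hw\|\le Cb\text{ on }[0,T]\quad\Longrightarrow\quad\|w\|\le c_HCb\text{ on }[0,T].
\end{align}

As in \cite{source}, the gain function depends on a growth bound for $g_i$ whose constant factor is unknown. Let $\gamma_i$ be smooth and nondecreasing on $[0,\infty)$, with
\begin{align}\label{growth}
\gamma_i(s)\ge1+s,\qquad \|g_i(X,\mu)\|\le c_i(\mu)\gamma_i(\|X\|)\quad\text{for all }X,\mu .
\end{align}
Such a function always exists: take $\gamma_i(s)\ge1+s+\max_{\|X\|,\|\mu\|\le s}\|g_i(X,\mu)\|$ and $c_i(\mu)=\gamma_i(\|\mu\|)$. Put $\kappa_i=4p_i(1)^2c_{A_i}$. We require $\rho_i$ to be smooth and positive and to satisfy, for some $\epsilon_i>0$,
\begin{align}\label{gain}
\rho_i(\zeta)\|\zeta\|\ge\epsilon_i\gamma_i(\kappa_i\|\zeta\|)\qquad\text{whenever }\|\zeta\|\ge1 .
\end{align}
For instance, every smooth $\rho_i(\zeta)\ge\gamma_i\big(\kappa_i\sqrt{1+\|\zeta\|^2}\big)$ qualifies. This choice does not involve $\mu$, the disturbance or the initial state.

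\begin{thm}\label{thm:main}
Suppose Assumptions \ref{ass:cost}--\ref{ass:graph} hold and each $\rho_i$ satisfies \eqref{gain}. From every admissible initial state, the solution of \eqref{agent}--\eqref{ctr} exists for all $t\ge0$, and:
\begin{itemize}
\item[1)] The signals $x_i,\dots,x_i^{(n_i-1)}$ are bounded.
\item[2)] The errors $\|x_i-y^*\|$ are uniformly ultimately bounded. Precisely, there is a constant $\bar R$ such that every bounded set of admissible initial states has constants $\bar M,\delta>0$ with $\|x_i(t)-y^*\|\le\bar R+\bar M\ee^{-\delta t}$ for all $t\ge0$.
\item[3)] If $\theta_i^0>0$, then $\limsup_{t\to\infty}\|x_i(t)-y^*\|\le c/\theta_i^0$, with $c$ independent of $\theta_i^0$ and of the initial state.
\end{itemize}
\end{thm}

Items 1) and 2) are Theorem~1 of \cite{source}, and item 3) is a by-product.

\medskip
\pb Fix an agent and a bounded set of admissible initial states, and work on the maximal interval of existence. Let $\lambda$ be the least of the rates $\lambda_H$ for $H=A,F,-\ell I$. With a constant $\theta^*>0$ to be fixed in Step~3, define
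\[
\vartheta=(\theta^*-\theta)_+,\qquad V=\|\zeta\|^2+\vartheta^2,\qquad R=2\big(1+\|y^*\|+\|W^0\|+(\theta^*-\theta^0)_+\big).
\]

{\it Step 1: the barrier.} Let $b(t)=R+M\ee^{-\delta t}$ and $\beta=\gamma(\kappa b/2)$, so that $\beta\ge b\ge2$. From $\dot\theta\ge-\ell(\theta-\theta^0)$ we get
\begin{align}\label{lower}
\theta(t)\ge\theta^0-|\theta(0)-\theta^0|\ee^{-\ell t}.
\end{align}
By Lemma~\ref{lem:gen}, $\|r\|+\|\dot r\|$ is uniformly bounded, and it is at most $R$ after a uniform time. Hence one large $M$ ensures, for every $0<\delta\le\ell$, that
\begin{align}\label{apriori}
\|r\|+\|\dot r\|\le b,\qquad \vartheta\le b/2,\qquad \|z(0)\|,\ \|\xi(0)\|,\ \|W(0)\|,\ \sqrt{V(0)}<b(0).
\end{align}
Now take $\delta$ so small that $\dot b\ge-\lambda b$ and $\dot\beta\ge-\lambda\beta$. This is possible because $|\dot b|\le\delta M$ and $\gamma'$ is bounded on compact intervals.

{\it Step 2: bounds below the barrier.} Suppose $V\le b^2$ on $[0,T]$, so that $\|\zeta\|\le b$ there. We apply \eqref{filter} to the three filters in \eqref{filters}. The first gives $\|z\|\le c_Ap(1)b$. Since $x^{(n-1)}=\zeta+k_1r-\sum_jk_jx^{(j-1)}$ and $c_A\ge1$,
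\begin{align}\label{state}
\|[x]\|\le p(1)(b+\|z\|)\le\kappa b/2 .
\end{align}
By \eqref{growth}, $\|\Delta\|\le C\beta$. The other two filters then give $\|\xi\|\le C\beta$ and $\|W\|\le Cb$. Therefore
\begin{align}\label{hbound}
\|h\|\le C_0\beta\qquad\text{on }[0,T].
\end{align}
The constants $C$ and $C_0$ depend only on $c(\mu)$, $p$, $F$, $G$, $\Psi$, $\ell$ and $\sup\|\bm\sigma\|$. In particular, they do not depend on $\theta^*$, $\theta^0$, $b$ or $T$.

{\it Step 3: the barrier is never reached.} Fix $\theta^*=(C_0+\ell+4\lambda)/\epsilon$. The function $V$ is continuously differentiable, and
\[
\tfrac12\dot V=\ip{\zeta}{h}-(\theta+\vartheta)\rho(\zeta)\|\zeta\|^2+\ell\vartheta(\theta-\theta^0).
\]
Here $\theta+\vartheta\ge\theta^*$ and $\vartheta(\theta-\theta^0)\le\vartheta(\theta^*-\theta^0)_+\le b^2/4$.

Suppose there is a first time $T>0$ at which $V=b^2$. At that time $\frac12\dot V\ge b\dot b\ge-\lambda b^2$. Also $\vartheta\le b/2$ forces $\|\zeta\|\ge b/2\ge1$, so \eqref{gain} gives $\rho(\zeta)\|\zeta\|\ge\epsilon\beta$. Using \eqref{hbound} and $\beta\|\zeta\|\ge b^2/2$, we obtain
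\[
\tfrac12\dot V\le-(\epsilon\theta^*-C_0)\beta\|\zeta\|+\ell b^2/4\le-2\lambda b^2,
\]
a contradiction. Thus $V<b^2$ throughout, and the bounds of Step~2 hold throughout.

It follows that $[x]$, $\zeta$, $\xi$ and $W$ are bounded. So is $\theta$, by \eqref{ctr}, and $\eta=\xi+\tau+G\zeta$ is bounded on finite intervals. The solution is therefore global. Since $R$ does not depend on the initial state, \eqref{state} proves 1) and 2).

For 3), note that $R\le R_0=2(1+\|y^*\|+\|W^0\|+\theta^*)$ when $\theta^0>0$. Hence $\limsup\|h\|\le h_0=C_0\gamma(\kappa R_0/2)$, which is independent of $\theta^0$. By \eqref{lower}, $\liminf\theta\ge\theta^0$, and by \eqref{growth} and \eqref{gain}, $\rho_0=\inf\rho>0$. Equation \eqref{zeta} now gives $\limsup\|\zeta\|\le h_0/(\rho_0\theta^0)$. The claim follows because $p(\ddt)(x-y^*)=\zeta+k_1(r-y^*)$, with $p$ Hurwitz and $r\to y^*$.
\pe

\begin{rem}
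The network enters the proof only as a stable filter, so its approximation quality plays no role. Remark~2 of \cite{source} proposes to reduce the residual error by decreasing $\ell$ and adding neurons. That assertion is not part of the theorem there, and we neither use nor prove it. Item 3) shows that increasing $\theta_i^0$ makes the residual error as small as desired.
\end{rem}

\subsection{Convergence of the generator}\label{sec:gen}

Let $\bm r,\bm v$ stack the generator states, and let $\bm y^*$ stack $N$ copies of $y^*$. Put $\tilde f(\bm r)=\sum_if_i(r_i)$, $\Omega=\prod_i\Omega_i$ and $O=\prod_iO_i$. Write $L$ for the Kronecker product of the graph Laplacian with $I_q$, and $\|\bm a\|_L^2=\ip{\bm a}{L\bm a}$.

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:gen}.} Constants $C$ are uniform on a given bounded set of admissible initial states. Define
\[
\br=\bm r-\bm y^*,\qquad \bm s=\tfrac12\dot{\bm r},\qquad \bm p=\bm r+\bm s,\qquad \bm\nu=-\big(\bm s+\nabla\tilde f(\bm r)+L\br+L\bm v\big).
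\]
Since $L\bm y^*=0$, system \eqref{gen} says that $\bm p=P_\Omega(\bm p+\bm\nu)$. Hence
\begin{align}\label{normal}
\ip{\bm\nu}{\bm p-\bm y}\ge0\qquad\text{for all }\bm y\in\Omega .
\end{align}
As $\dot{\bm r}=2(\bm p-\bm r)$, the point $\bm r(t)$ is a convex combination of $\bm r(0)$ and a point of $\Omega$. It therefore never reaches the boundary of $O$. The vector field is globally Lipschitz on $O\times\R^{Nq}$, so the solution is global. All signals are locally Lipschitz in $t$, and derivatives below are taken almost everywhere.

{\it Step 1: an energy inequality.} Fix $\alpha\in(0,1]$ with $2\alpha\le\min_i\underline l_i$. The curve $\bm w=\bm r-\ee^{-2t}\br(0)$ satisfies $\dot{\bm w}=2(\bm p-\bm w)$ and $\bm w(0)=\bm y^*$, so it stays in $\Omega$. So does $\bm y=\alpha\bm y^*+(1-\alpha)\bm w$, and
\[
\bm p-\bm y=\bm s+\alpha\br+\bm\chi,\qquad\text{where }\bm\chi=(1-\alpha)\ee^{-2t}\br(0).
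\]
Strong convexity gives $\mathcal D:=\tilde f(\bm y^*)-\tilde f(\bm r)+\ip{\nabla\tilde f(\bm r)}{\br}\ge\alpha\|\br\|^2$. Together with \eqref{normal}, this yields
\begin{align}\label{U}
U:=\ip{\bm\nu}{\bm p-\bm y}+\tfrac12\|\bm s\|^2+\alpha\ip{\bm s}{\br}+\alpha\mathcal D+\tfrac{1+2\alpha}4\|\br\|_L^2
\ \ge\ \tfrac12\|\bm s+\alpha\br\|^2+\tfrac{\alpha^2}2\|\br\|^2 .
\end{align}
By \eqref{normal}, the function $t'\mapsto\ip{\bm\nu(t)}{\bm p(t')}$ is maximal at $t'=t$, so $\ip{\bm\nu}{\dot{\bm p}}=0$. Also $\ip{\bm\nu}{\dot{\bm y}}=2(1-\alpha)\ip{\bm\nu}{\bm p-\bm w}\ge0$. The derivative of the first term of $U$ is thus at most $\ip{\dot{\bm\nu}}{\bm s+\alpha\br+\bm\chi}$. With $\bm\phi=\ddt\nabla\tilde f(\bm r)$ we have
\[
-\dot{\bm\nu}=\dot{\bm s}+\bm\phi+2L\bm s+L\br,\qquad \dot{\mathcal D}=\ip{\bm\phi}{\br},\qquad \ip{\bm\phi}{\bm s}\ge4\alpha\|\bm s\|^2,
\]
the last by strong convexity. On substitution, the terms containing $\dot{\bm s}$, $\ip{\bm\phi}{\br}$ and $\ip{L\br}{\bm s}$ cancel, leaving
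\[
\dot U\le-2\alpha\|\bm s\|^2-2\|\bm s\|_L^2-\alpha\|\br\|_L^2+\ip{\dot{\bm\nu}}{\bm\chi}.
\]
Put $Q=\|\bm s\|^2+\|\br\|_L^2$. The vector $\bm\nu$ is the image of $\bm r-\nabla\tilde f(\bm r)-L\bm r-L\bm v$ under the Lipschitz map $I-P_\Omega$, so $\|\dot{\bm\nu}\|\le C\sqrt Q$. Therefore
\begin{align}\label{Udot}
\dot U\le-\tfrac\alpha2Q+C\ee^{-4t}.
\end{align}
By \eqref{U} and \eqref{Udot}, $\br$ and $\bm s$ are uniformly bounded and $\int_0^\infty Q\,\mathrm dt\le C$.

{\it Step 2: the energy tends to zero.} Let $J=\frac1{2\alpha}\|\alpha\bm v+\frac12\bm r\|_L^2\ge0$. Then $\dot J=\ip{L\bm v+\frac1{2\alpha}L\br}{\bm s+\alpha\br}$. Insert the definitions of $\bm\nu$ and $\mathcal D$ into $U$. The two terms containing $\ip{\nabla\tilde f(\bm r)}{\br}$ cancel. Using the bounds of Step~1 and $\|\bm v\|\le C(1+t)$, we get
\[
U\le\alpha\big(\tilde f(\bm y^*)-\tilde f(\bm r)\big)-\dot J+C\big(\sqrt Q+\ee^{-t}\big).
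\]
The graph is connected, so $\tilde f\ge\tilde f(\bm y^*)$ on $\Omega\cap\ker L$. By compactness, for every $\varepsilon>0$ there is $C_\varepsilon$ such that
\[
\tilde f(\bm y^*)-\tilde f(\bm r)\le\varepsilon+C_\varepsilon\big(\|\bm r\|_L+\operatorname{dist}(\bm r,\Omega)\big)
\]
on a closed ball containing all the trajectories $\bm r(t)$. Moreover $\operatorname{dist}(\bm r,\Omega)\le\|\bm r-\bm w\|\le C\ee^{-2t}$.

By \eqref{Udot}, $U(T)\le U(t)+C\ee^{-4t}$ for $t\le T$. Integrate over $[0,T]$, use $\int_0^T\sqrt Q\,\mathrm dt\le C\sqrt T$, and enlarge $C_\varepsilon$. This gives
\[
T\,U(T)\le\int_0^TU\,\mathrm dt+C\le\varepsilon T+J(0)+C_\varepsilon(1+\sqrt T).
\]
Since $\varepsilon$ is arbitrary, $U\to0$ uniformly. By \eqref{U}, $\br\to0$ and $\bm s\to0$ uniformly.
\pe

\begin{rem}
For $\alpha=0$ and $\bm r(0)\in\Omega$, the first two terms of $U$ form the gap function of \cite{fukushima}. The last step, from an integral bound to uniform convergence by monotonicity, is standard; compare \cite[Theorem~3]{kk}.
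\end{rem}

\section{Examples}\label{sec:ex}

Three examples clarify the hypotheses.

{\it Example 1.} Suppose $\|g_i(X,\mu)\|\le c_i(\mu)(1+\|X\|)^m$ with $m\ge1$. Then \eqref{gain} holds for $\rho_i(\zeta)=(1+\|\zeta\|^2)^{(m-1)/2}$ and for every larger smooth function. The manipulators simulated in \cite{source} have $m=2$, and the Van der Pol and Duffing agents have $m=3$. Theorem~\ref{thm:main} thus covers the gains $1+\zeta^4$ and $1+\zeta^6$ used there, and shows that $1+\zeta^2$ suffices in both cases.

{\it Example 2.} Let $N=q=2$, let $\Omega_1,\Omega_2$ be the closed unit discs centered at $(\pm1,0)$, and let $f_i(y)=\|y-(0,1)\|^2$. Then $y^*=0$. The normals to both discs at $0$ are horizontal, while $\sum_i\nabla f_i(0)=(0,-4)$. No Lagrange multiplier exists, yet Lemma~\ref{lem:gen} and Theorem~\ref{thm:main} apply.

{\it Example 3.} Let $\Omega_i=\R\times\{0\}$ and $O_i=\R\times(-1,1)$. Give all agents the same smooth cost, equal to $\|y\|^2$ on $O_i$ and to $-y_1^3$ where $y_2\ge2$. Assumption~\ref{ass:cost} holds. From the inadmissible state $r_i(0)=(1,3)$, $v_i(0)=0$, the generator has the solution $r_i(t)=((1-6t)^{-1},\,3\ee^{-2t})$, which escapes at $t=1/6$.

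\section{Conclusion}\label{sec:con}

The coordination theorem of Tang and Wang follows from variation of constants and a first-contact argument for $\|\zeta\|^2+(\theta^*-\theta)_+^2$. The gain function need only satisfy the explicit condition \eqref{gain}. Under Assumptions \ref{ass:cost}--\ref{ass:graph}, the generator converges from every admissible initial state, whether or not Lagrange multipliers exist.

\end{document}
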